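# Tight Lower Bounds for Second-order Reductions to Mix Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much computation it takes to learn the learning rate. Koolen and van Erven (2015) convert any algorithm with small mix loss regret into one with a second-order quantile bound. They do so by running about $\log_2 T$ instances of it, one for each point on a grid of learning rates. Such grids have since become a standard tool, and a standard overhead.

We prove that no black-box reduction can avoid the grid. Every reduction with $m$ instances, however adaptive or randomized, is matched up to a constant by their scheme on a fixed grid of fewer than $2m$ points. For constant $m$ and a large number $K$ of experts, the best possible regret bound exceeds the second-order bound by a factor of order $(T/\ln K)^{1/(4m+2)}$. We also determine the optimal trade-off when only updates of the instances are counted. Randomization then helps exponentially, and the attainable bounds are characterized by a Kraft inequality over learning rates. Under either measure, retaining the second-order bound up to a constant requires logarithmic overhead.

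## 1 Introduction

We consider prediction with the advice of $K$ experts over $T$ rounds. Let $r_t^k$ be the learner's loss minus that of expert $k$ in round $t$, and write $R_T^k=\sum_t r_t^k$, $V_T^k=\sum_t(r_t^k)^2$ and $\Lambda=\ln K$. The Squint algorithm of Koolen and van Erven (2015) guarantees
$$
R_T^k\;\lesssim\;\sqrt{\Lambda V_T^k}+\Lambda\qquad\text{for each expert }k,\tag{1}
$$
as well as a quantile version for sets of experts. We have dropped a $\ln\ln T$ term, which is negligible for the large $K$ that interest us.

Squint stores two numbers per expert, which is infeasible when the experts form an exponentially large structured class. For that case Koolen and van Erven give a general recipe, of which their Component iProd is an example. Take an algorithm that handles the class under *mix loss*. Run one instance of it for each learning rate $\eta$ on a grid, feed that instance the auxiliary losses $-\ln(1+\eta r)$, and average the predictions. They point out that the size of the grid trades regret against computation, and settle on $\lceil1+\log_2T\rceil$ points.

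Is this the right trade-off? A reduction could move its grid over time, restart its instances, let several rates share an instance, or use entirely different auxiliary losses. For several other adaptive bounds, a single instance with restarts is enough.

To measure what is lost, we say that a learner has *price* $\rho\ge1$ if it ensures
$$
\mathbb E R_T^k\;\le\;\sqrt{\rho\Lambda\,\mathbb E V_T^k}+\rho\Lambda\qquad\text{for each expert }k.\tag{2}
$$
Thus (1) corresponds to constant price. We determine the least price of a reduction under three kinds of budget.

| Budget | Least price |
|---|---|
| $m$ instances, deterministic or randomized | $(T/\Lambda)^{1/(2m+1)}$, up to a factor $O(m^2)$ |
| $m$ updates in each round, deterministic | the same |
| $u\ge1$ updates per round on average, randomized | $\Theta\big(1+\ln(T/\Lambda)/u\big)$ |

**First Contribution.** We show that every reduction with $m$ instances has an implicit grid. Its guarantee can be reproduced, up to a universal constant, by iProd with fewer than $2m$ fixed learning rates (Theorem 4). Consequently price $\rho$ requires $\Omega(\ln(T/\Lambda)/\ln(2\rho))$ instances, and the logarithmic grid is optimal. A single instance loses a factor of order $(T/\Lambda)^{1/6}$ in the main term of (1). The lower bounds need only two actions and a uniform prior. They hold even if the black box is promised to be the Bayesian mixture, computed to accuracy $K^{-1/4}$.

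**Second Contribution.** We then let the learner store many instances and read them for free, and charge only for updates. Suppose that it guarantees $\mathbb E R_T^k\le\eta\,\mathbb E V_T^k+\rho_\eta\Lambda/\eta$ for a collection of dyadic rates $\eta$. We prove that it needs
$$
u\;\gtrsim\;\sum_\eta\frac1{\rho_\eta}
$$
updates per round, and that a randomly subsampled iProd achieves this (Theorem 6). So randomization can save updates, although it cannot save instances.

Koolen and van Erven close their paper by asking for a general account of when and how the learning rate can be learned. For reductions to mix loss, our two contributions give one: up to constants, the only choices are which fixed rates to use and how often to update each.

### 1.1 Related work

Bounds in terms of $V_T^k$ are due to Gaillard, Stoltz and van Erven (2014), who tune a separate rate for each expert. Logarithmically many base learners appear in MetaGrad (van Erven, Koolen and van der Hoeven, 2021) and in the master algorithms of Chen, Luo and Wei (2021). Mhammedi, Koolen and van Erven (2019) and Yang et al. (2024) reduce the number of projections onto the domain to one per round, but keep all the base learners. We know of no earlier lower bound on the number of base learners needed for (1).

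The closest earlier result concerns a different ensemble, indexed by starting times. Lu and Hazan (2022) shrink it to $O(\log\log T)$ members at a small cost in interval regret, and prove a limitation of the recursion used in their analysis. Gravin, Peres and Sivan (2017) bound the worst-case regret of multiplicative weights from below for families of learning rate schedules. Oracle lower bounds are known for optimization oracles (Hazan and Koren, 2016; Attias, Hanneke and Ramaswami, 2026) and for reductions from multicalibration to calibration (Collina et al., 2026). Marinov and Zimmert (2021) and Freund et al. (2026) study which second-order quantile bounds are attainable at all. Our target is attainable, and the question is its cost.

Our upper bounds use the iProd analysis of Koolen and van Erven, combined with subsampling as in label-efficient prediction (Cesa-Bianchi, Lugosi and Stoltz, 2005). Sharing time between learning rates was proposed, for another purpose, by Koolen, van Erven and Grünwald (2014). Our lower bounds use two classical tools, the Hellinger affinity and Ville's inequality.

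**Outline.** Section 2 defines the model and analyses the subsampled reduction. Section 3 constructs an expert that stays hidden from a learner who neglects some learning rate. Section 4 derives the two trade-offs, and Section 5 lists open problems.

## 2 *Sampled iProd*: a Second-order Quantile Reduction to Mix Loss

There are finitely many actions, and $K$ experts with prior $\pi$. The mix loss of a distribution $p$ on actions under a real vector $x$ is
$$
\ell_{\rm mix}(p,x)=-\ln\sum_a p(a)e^{-x(a)}.
$$
The learner has access to the experts only through $m$ *instances* of a black box. Instance $i$ holds a score $X^i_t(k)$ for each expert, with $X_0^i=0$. Round $t$ proceeds as follows.

1. The environment fixes each expert's advice $f_t^k$, a distribution on actions. The learner does not see it.
2. Each instance reports a distribution $p_t^i$ that approximates the Bayesian prediction, in the sense that coordinate-wise
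$$
p_t^i\;\ge\;(1-\zeta)\,\frac{\sum_k\pi(k)e^{-X_{t-1}^i(k)}f_t^k}{\sum_k\pi(k)e^{-X_{t-1}^i(k)}}.\tag{3}
$$
3. The learner plays a distribution $w_t$ on actions. The environment reveals a loss vector $\ell_t$ with entries in $[0,1]$, and $r_t^k=(w_t-f_t^k)^\top\ell_t$.
4. For each instance the learner picks any real vector $x_t^i$ and any discount $\lambda_t^i\in[0,1]$. The scores become
$$
X_t^i(k)=\lambda_t^i\big(X_{t-1}^i(k)+\ell_{\rm mix}(f_t^k,x_t^i)\big).
$$

An *update* is a pair $(t,i)$ with $x_t^i\ne0$. The discount $\lambda=0$ restarts an instance, and $0<\lambda<1$ lowers its learning rate retroactively. The learner may randomize and has unlimited private memory and computation. The environment may also randomize, and may react to all earlier moves. It chooses the approximation errors allowed by (3).

We assume throughout that
$$
T\ge2,\qquad 32\ln T\le\Lambda\le T,\qquad K^{-1/4}\le\zeta\le\frac1{2T}.\tag{4}
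$$
Without discounting, (3) telescopes. Since $(1-\zeta)^T\ge1/2$, it gives the usual mix loss guarantee
$$
e^{-\sum_t\ell_{\rm mix}(p_t^i,x_t^i)}\;\ge\;\tfrac12\sum_k\pi(k)\,e^{-\sum_t\ell_{\rm mix}(f_t^k,x_t^i)}.\tag{5}
$$
A reduction that works for every algorithm satisfying (5) must therefore work in our model, and is subject to our lower bounds.

*Sampled iProd* takes a finite grid $\mathcal G\subset(0,1/2]$ and probabilities $q_\eta\in(0,1]$. For each $\eta\in\mathcal G$ it keeps one undiscounted instance and a number $S_t^\eta$, with $S_0^\eta=1$. It plays
$$
w_t=\frac{\sum_\eta q_\eta\,\eta\,S_{t-1}^\eta\,p_t^\eta}{\sum_\eta q_\eta\,\eta\,S_{t-1}^\eta}.\tag{6}
$$
After seeing $\ell_t$ it draws fresh coins $Z_t^\eta\sim\text{Bernoulli}(q_\eta)$ and sets
$$
x_t^\eta(a)=-Z_t^\eta\ln\big(1+\eta(w_t^\top\ell_t-\ell_t(a))\big),\qquad
S_t^\eta=S_{t-1}^\eta\big(1+Z_t^\eta\,\eta\,(w_t-p_t^\eta)^\top\ell_t\big).
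$$
It makes at most $\sum_\eta q_\eta$ updates per round in expectation. When all $q_\eta=1$ it is the reduction of Koolen and van Erven, which we simply call iProd.

For a set $\mathcal K$ of experts, let $R_T^{\mathcal K}$ and $V_T^{\mathcal K}$ be the averages of $R_T^k$ and $V_T^k$ under $\pi(k\mid\mathcal K)$.

**Lemma 1.** *For every $\eta\in\mathcal G$ and every set $\mathcal K$ of positive prior mass, Sampled iProd ensures*
$$
\mathbb E R_T^{\mathcal K}\le\eta\,\mathbb E V_T^{\mathcal K}+\frac1{q_\eta\eta}\ln\frac{2|\mathcal G|}{\pi(\mathcal K)}.
$$
*For iProd this holds on every sequence, without expectations.*

*Proof.* Given everything before the coins of round $t$, the expected increment of $\sum_\eta S_t^\eta$ is $\sum_\eta q_\eta\eta S_{t-1}^\eta(w_t-p_t^\eta)^\top\ell_t$. This vanishes by (6). Hence $\mathbb E S_T^\eta\le|\mathcal G|$, and so $\mathbb E\ln S_T^\eta\le\ln|\mathcal G|$.

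For instance $\eta$, the left-hand side of (5) equals $S_T^\eta$. Restricting the right-hand side to $\mathcal K$ and applying Jensen's inequality gives
$$
\ln\frac{2S_T^\eta}{\pi(\mathcal K)}\;\ge\;\sum_k\pi(k\mid\mathcal K)\sum_tZ_t^\eta\ln(1+\eta r_t^k).
$$
Taking expectations replaces $Z_t^\eta$ by $q_\eta$. Now use $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$. When all coins equal one, $\sum_\eta S_t^\eta$ is constant and no expectations are needed. ∎

**Discussion.** The model does not make all tuning expensive. Feeding $x_t=\eta\ell_t$ with $\eta\le1$ to one instance and playing its report gives, for the uniform prior,
$$
R_T^k\le\eta\sum_t\operatorname{Var}_{a\sim w_t}\ell_t(a)+\frac{\ln(2K)}\eta .
$$
The learner observes this variance, so the doubling trick tunes $\eta$ with a single instance. The result is a second-order bound in the style of Cesa-Bianchi, Mansour and Stoltz (2007). By contrast, $V_T^k$ differs from expert to expert and is not observed. We exploit this next.

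## 3 Hiding an Expert at a Neglected Learning Rate

From now on $\pi$ is uniform. All lower bounds use two actions and concern learners with at most $T$ instances. The remaining proofs are in Appendix A.

A *profile* consists of a finite set $H\subset(0,1/2]$ and numbers $\rho_\eta\ge1$ for $\eta\in H$. A learner *attains* the profile if, in every environment,
$$
\mathbb E R_T^k\;\le\;\eta\,\mathbb E V_T^k+\frac{\rho_\eta\Lambda}{\eta}\qquad\text{for all }k\text{ and all }\eta\in H.\tag{7}
$$
Profiles describe the tangent lines of a concave regret bound. In particular, a learner with price $\rho$ attains the constant profile $\rho_\eta=\rho$ on every $H$, because $\sqrt{\rho\Lambda V}\le\eta V+\rho\Lambda/(4\eta)$.

The two terms in (7) balance at variance $\rho_\eta\Lambda/\eta^2$. To ensure that such variances can occur, we say that a profile *fits the horizon* if
$$
4\Lambda\max_{\eta\in H}\rho_\eta\;\le\;T\min_{\eta\in H}\eta^2.\tag{8}
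$$
For the rest of this section, fix $\beta\in(0,1)$, a profile on $H\subset(0,\beta/20]$ that fits the horizon, and a learner that attains it.

### 3.1 The Null Game

The actions are $0$ and $1$, and we identify a distribution with the probability it gives to action $1$. For $d_t\in[-1,1]$ we use the losses $\ell_t(1)=(1+d_t)/2$ and $\ell_t(0)=(1-d_t)/2$. Then $r_t^k=(w_t-f_t^k)d_t$.

One expert is called $*$. The others are *decoys*, each of which gives constant advice. They are divided as evenly as possible among the levels
$$
0,\;2^{-1},\;2^{-2},\;\dots,\;2^{-L},\qquad L=\lceil\log_2T\rceil .
$$
By (4), each level has at least $K/(2L+2)\ge2K^{3/4}$ decoys.

All instances follow the same deterministic rule. If the posterior weight of $*$ is at most $\zeta/2$, the report is
$$
(1-\zeta)\cdot(\text{posterior mean advice among the decoys})+\zeta/2.\tag{9}
$$
Otherwise the report is exact. This rule satisfies (3), because in the first case $*$ contributes at most $\zeta/2$ to the probability of either action.

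In the *null game*, expert $*$ always advises $0$. It then has the same score as the decoys of level $0$, so (9) always applies. The losses are given by
$$
d_t=(1-\kappa)\xi_t+\kappa w_t,\qquad\kappa=2\max H\le\tfrac1{10},\tag{10}
$$
where the $\xi_t$ are independent uniform signs. The term $\kappa w_t$ charges the learner for straying from action $0$. Without it, the learner could satisfy (7) by inflating its own variance.

The environment also draws independent uniform variables $U_t\in[0,1]$, which the null game does not use. Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$, by $U_1,\dots,U_{t-1}$, and by the learner's moves before round $t$.

### 3.2 Stakes and Quiet Rounds

A general reduction has no learning rates, so we need a substitute. We define the *stake* of an auxiliary loss vector as
$$
g(x)=1-e^{-|x(1)-x(0)|/2}\in[0,1),
$$
and write $g_t^i=g(x_t^i)$. In the null game, the stake of instance $\eta$ of iProd is of order $\eta$.

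Here is the informal idea. Let $*$ advise action $1$ in a random fraction $\varepsilon$ of the rounds, with a small bias $\delta$ towards the rounds in which that action is good. The regret against $*$ is then about $\varepsilon\delta T$ and the variance is about $\varepsilon T$. So price $\rho$ is violated once $\varepsilon\delta^2T\gg\rho\Lambda$.

To prevent this, some instance must raise the log-odds of $*$ by about $\Lambda$. At stake $g$, these log-odds drift by roughly $\varepsilon(\delta g-g^2)$ per round relative to a decoy of level $\varepsilon$. Large stakes make the drift negative, and small stakes make it too slow. Only stakes in the window $\delta/\rho\lesssim g\lesssim\delta$ can reveal the expert.

The next lemma is the rigorous form of the drift estimate. It needs no bound on the auxiliary losses.

**Lemma 2.** *Let $0<\varepsilon\le1/2$, $0\le\delta\le1/4$, $\xi\in\{-1,1\}$ and $f\sim\mathrm{Bernoulli}(\varepsilon(1-\delta\xi))$. For every $x\in\mathbb R^2$, with $g=g(x)$,*
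$$
\mathbb E\exp\Big(\tfrac12\big(\ell_{\rm mix}(\varepsilon,x)-\ell_{\rm mix}(f,x)\big)\Big)\;\le\;1+\varepsilon\big(2\delta g-g^2/4\big).
$$

For $\eta\in H$ put $\delta_\eta=5\eta/\beta\le1/4$. We call round $t$ of the null game *quiet for $\eta$* if
$$
\mathbb E\big[\,2\delta_\eta g_t^i-(g_t^i)^2/4\;\big|\;\mathcal F_t\big]\;\le\;\frac{\eta^2}{16\rho_\eta}\qquad\text{for every instance }i,\tag{11}
$$
and *loud for $\eta$* otherwise.

**Lemma 3.** *For every $\eta\in H$, the expected number of rounds of the null game that are quiet for $\eta$ is less than $\beta T$.*

The null game is the same for all $\eta\in H$. Lemma 3 therefore forces the learner to attend to all these rates within a single run, and it remains to count what that costs.

## 4 Two Trade-offs between Regret and Computation

### 4.1 Counting Instances

We say that a learner has *width* $m$ in either of two cases: it has $m$ instances, or it is deterministic and updates at most $m$ instances in each round.

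**Theorem 4 (Implicit Grid).** *Let $m<n\le2m$ be integers and let $\beta=1-m/n$. Suppose that a learner of width $m$ attains a profile on $H\subset(0,\beta/20]$ that fits the horizon. Then there is a grid $\mathcal G\subseteq H$ of at most $n-1$ points that meets each of the intervals*
$$
I_\eta=\Big(\frac{\beta^2\eta}{6400\rho_\eta},\;\eta\Big],\qquad\eta\in H.
$$
*On this grid, iProd attains the profile $12800\,\beta^{-2}\rho_\eta$ on every sequence.*

Taking $n=2m$ loses only a universal constant. Taking $n=m+1$ uses no additional instance and loses a factor $O(m^2)$. For the price, these two choices give the following.

**Theorem 5 (Price of Few Instances).** *Every learner of width $m\le T$ and price $\rho$ satisfies*
$$
\rho\;\ge\;\max\left\{\frac{(T/\Lambda)^{1/(2m+1)}}{6400\,(m+1)^2},\;\frac{(T/\Lambda)^{1/(4m-1)}}{25600}\right\}.
$$
*Conversely, iProd on a geometric grid of $m$ points has price $18\,(T/\Lambda)^{1/(2m+1)}$.*

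The first lower bound gives the exact exponent for each fixed $m$. The second implies
$$
m\;\ge\;\frac{\ln(T/\Lambda)}{4\ln(25600\rho)}.
$$
For example, let $\Lambda\le\sqrt T$. Then constant price takes $\Theta(\ln T)$ instances, and a price polynomial in $\ln T$ still takes $\Theta(\ln T/\ln\ln T)$.

### 4.2 Counting Updates

A learner makes *$u$ updates per round* if its expected total number of updates is at most $uT$ in every environment.

**Theorem 6 (Kraft Inequality).** *Consider a profile that fits the horizon, on a set $H\subset(0,1/40]$ of powers of two. If a learner attains it with $u$ updates per round, then*
$$
\sum_{\eta\in H}\frac1{\rho_\eta}\;\le\;38400\,u.
$$
*Conversely, Sampled iProd attains the profile $2\rho_\eta$ with $\sum_{\eta\in H}1/\rho_\eta$ updates per round.*

**Theorem 7 (Price of Few Updates).** *Let $u\ge1$. Every learner with $u$ updates per round and price $\rho$ satisfies*
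$$
\rho\;\ge\;\frac{\log_2(T/\Lambda)}{80000\,u}.
$$
*Conversely, Sampled iProd achieves price $13+7\log_2(T/\Lambda)/u$ with $u$ updates per round.*

With one update per round, the least price is thus $\Theta((T/\Lambda)^{1/3})$ for deterministic learners and $\Theta(1+\ln(T/\Lambda))$ for randomized ones.

**Discussion.** Theorem 6 says that the numbers $1/\rho_\eta$ form a measure on learning rates, whose total mass is the computational cost. This gives a second meaning to the priors of Koolen and van Erven. Their CV prior assigns mass $1/(j(j+1))$ to $[2^{-j-1},2^{-j}]$. Used as update probabilities, these masses yield $\rho_\eta=O(\ln^2(1/\eta))$ with one update per round. Their improper prior gives every dyadic scale the same mass and corresponds to constant price. Its infinite mass is harmless in their regret analysis, but a reduction has to pay for that mass in updates.

Our lower bounds concern reductions that see the experts only through the black box. They do not bound the running time for any particular explicitly given class. Squint itself escapes them by inspecting each expert. The proof also needs $\zeta>0$, since exact reports would reveal $*$ through their low-order digits. We have not tried to optimize the constants.

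## 5 Conclusion and Future Work

A logarithmic grid of learning rates is necessary for turning a mix loss guarantee into the bound (1). Smaller budgets are best spent, up to constants, on iProd with a coarser grid or with randomly skipped updates.

Three questions remain. The first is whether the factor $(m+1)^2$ in Theorem 5 can be removed.

The second concerns stronger black boxes. If the experts recommend single actions, two instances can accumulate the scores $-R_t^k$ and $V_t^k$. A black box that could form arbitrary linear combinations of two score vectors would thus supply every distribution that Squint averages. We do not know whether it already helps to scale up a single score vector, that is, to allow $\lambda>1$.

The third is whether similar trade-offs hold for concrete classes, such as the switching experts of Herbster and Warmuth (1998), in a model that counts arithmetic operations.

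## Appendix A. Proofs

We use Ville's (1939) inequality: a non-negative supermartingale that starts at $1$ ever reaches $c>0$ with probability at most $1/c$.

We also record a special case of Lemma 1. If $\pi$ is uniform and $|\mathcal G|\le2T$, then $\ln(2|\mathcal G|K)\le2\Lambda$ by (4). Hence
$$
\mathbb E R_T^k\le\eta\,\mathbb E V_T^k+\frac{2\Lambda}{q_\eta\eta}\qquad\text{for all }k\text{ and all }\eta\in\mathcal G.\tag{12}
$$

### A.1 Lemma 2

Put $z=e^{x(0)-x(1)}$ and $N=1-\varepsilon+\varepsilon z$. The random variable in the lemma equals $A_1=\sqrt{z/N}$ when $f=1$ and $A_0=\sqrt{1/N}$ when $f=0$. Let $\Delta=|A_1-A_0|$ and $\mu=\varepsilon A_1+(1-\varepsilon)A_0$. Since $\varepsilon A_1^2+(1-\varepsilon)A_0^2=1$, we have
$$
\mu=\sqrt{1-\varepsilon(1-\varepsilon)\Delta^2}\le1-\varepsilon\Delta^2/4.
$$
The expectation in the lemma is therefore
$$
\mu-\varepsilon\delta\xi(A_1-A_0)\le1+\varepsilon(\delta\Delta-\Delta^2/4).
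$$

It remains to compare $\Delta$ with $g$. We have $\Delta=|\sqrt z-1|/\sqrt N$ and $g=|\sqrt z-1|/\max\{1,\sqrt z\}$. As $N$ lies between $1$ and $z$, it follows that $g\le\Delta\le g/(1-g)$.

If $g\le1/2$, then $g\le\Delta\le2g$, so $\delta\Delta-\Delta^2/4\le2\delta g-g^2/4$. If $g>1/2$, then $\Delta\ge g\ge2\delta$. The function $s\mapsto\delta s-s^2/4$ decreases for $s\ge2\delta$, so $\delta\Delta-\Delta^2/4\le\delta g-g^2/4$. Both cases give the claim. ∎

### A.2 Lemma 3

Suppose that for some $\eta\in H$ the expected number of quiet rounds is at least $\beta T$. We construct an environment in which (7) fails. Abbreviate $\rho=\rho_\eta$ and $\delta=\delta_\eta$.

**Step 1: the planted advice.** By (8) we have $1/T\le\rho\Lambda/(\eta^2T)\le1/4$. Hence there is a decoy level $\varepsilon$ with
$$
\rho\Lambda\;\le\;\varepsilon\eta^2T\;<\;2\rho\Lambda.\tag{13}
$$
Along the null game, let $\delta_t=\delta$ if round $t$ is quiet for $\eta$, and $\delta_t=0$ otherwise. This is $\mathcal F_t$-measurable. Define
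$$
f_t=\mathbf 1\{U_t\le\varepsilon(1-\delta_t\xi_t)\}.
$$
For now $f_t$ has no influence on the game. Given $\mathcal F_t$ and the learner's moves in round $t$, it is Bernoulli with mean $\varepsilon(1-\delta_t\xi_t)$.

**Step 2: the advice would go unnoticed.** Let $y_t^i=\ell_{\rm mix}(\varepsilon,x_t^i)-\ell_{\rm mix}(f_t,x_t^i)$, and define
$$
D_0^i=0,\qquad D_t^i=\lambda_t^i(D_{t-1}^i+y_t^i).
$$
These are the log-odds, in instance $i$, of an expert with advice $(f_t)$ against one decoy of level $\varepsilon$. Since $\lambda v\le\max\{0,v\}$ for $\lambda\in[0,1]$, induction gives
$$
D_t^i\le\max\Big\{0,\;\max_{s\le t}\sum_{j=s}^ty_j^i\Big\}.\tag{14}
$$

Put $h_t^i=\mathbb E[2\delta_tg_t^i-(g_t^i)^2/4\mid\mathcal F_t]$. By Lemma 2,
$$
\mathbb E\big[e^{y_t^i/2}\mid\mathcal F_t\big]\le1+\varepsilon h_t^i\le e^{\varepsilon h_t^i}.
$$
So for fixed $i$ and $s$, the process $\exp\sum_{j=s}^t(y_j^i/2-\varepsilon h_j^i)$, $t\ge s-1$, is a non-negative supermartingale for the filtration $(\mathcal F_{t+1})$. It starts at $1$.

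In quiet rounds $h_t^i\le\eta^2/(16\rho)$ by (11), and in loud rounds $h_t^i\le0$. Thus (13) gives $\varepsilon\sum_{j=s}^th_j^i\le\Lambda/8$. By Ville's inequality and (4),
$$
\Pr\Big(\exists t:\ \sum_{j=s}^ty_j^i>\Lambda/2\Big)\le e^{-\Lambda/4+\Lambda/8}\le T^{-4}.
$$
Let $\tau$ be the first $t$ with $\max_iD_t^i>\Lambda/2$, or $T$ if there is none. Using (14) and a union bound over the at most $T^2$ pairs $(i,s)$, we obtain
$$
\Pr(\tau<T)\le T^{-2}.\tag{15}
$$

**Step 3: the planted environment.** In rounds $t\le\tau$, expert $*$ advises $f_t$ and the losses follow (10). After round $\tau$, expert $*$ advises $0$ and all losses are zero. The decoys and the reporting rule are unchanged.

This environment obeys the protocol. It draws $\xi_t$ and $U_t$ at the start of round $t$, at which point $\delta_t$ is a fixed function of variables that it knows. The event $\{t\le\tau\}$ is determined by the earlier rounds.

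At the start of a round $t\le\tau$, the posterior weight of $*$ in any instance is at most
$$
\frac{e^{\Lambda/2}}{2K^{3/4}}=\frac{K^{-1/4}}2\le\frac\zeta2 .
$$
Hence all reports are given by (9), which does not involve $*$. By induction, when the same random variables are used, the learner makes the same moves as in the null game through round $\tau$. We may therefore compute on the null game. In what follows, all sums are over $t\le\tau$.

**Step 4: the learner stays near action 0.** Let $W=\mathbb E\sum w_t^2$ and $\eta_0=\max H$, so that $\kappa=2\eta_0$. The sign $\xi_t$ is independent of the pair $(w_t,\mathbf 1\{t\le\tau\})$. Against a decoy of level $0$, the expected regret is therefore $\mathbb E\sum w_td_t=\kappa W$, and the expected variance is at most $W$.

Applying (7) at the rate $\eta_0$ gives $W\le\rho_{\eta_0}\Lambda/\eta_0^2$. By the Cauchy–Schwarz inequality and (8),
$$
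\kappa\,\mathbb E\sum w_t\le\kappa\sqrt{TW}\le2\sqrt{T\rho_{\eta_0}\Lambda}\le\eta T.\tag{16}
$$

**Step 5: the regret against $*$.** Averaging first over $U_t$ gives
$$
\mathbb E R_T^*=\mathbb E\sum\big(w_t-\varepsilon(1-\delta_t\xi_t)\big)d_t
=\kappa W-\varepsilon\kappa\,\mathbb E\sum w_t+\varepsilon\,\mathbb E\sum\delta_t\xi_td_t .
$$
Here $\xi_td_t\ge1-2\kappa\ge0.8$. Moreover, our assumption on the quiet rounds and (15) imply
$$
\mathbb E\sum\delta_t\ge\delta\,(\beta T-1/T)\ge0.9\,\delta\beta T=4.5\,\eta T.
$$
The second inequality uses $\beta\ge20\eta\ge40/\sqrt T$, which follows from (8). Together with (16), this yields
$$
\mathbb E R_T^*\ge\kappa W+2.6\,\varepsilon\eta T.
$$

On the other hand, $(r_t^*)^2\le w_t^2+f_t$, and the conditional mean of $f_t$ is at most $1.25\,\varepsilon$. So $\mathbb E V_T^*\le W+1.25\,\varepsilon T$. Since $\kappa\ge\eta$, we conclude from (13) that
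$$
\mathbb E R_T^*-\eta\,\mathbb E V_T^*\;\ge\;1.35\,\varepsilon\eta T\;>\;\frac{\rho\Lambda}\eta .
$$
This contradicts (7). ∎

### A.3 Theorem 4

In the null game let $\bar g_t^i=\mathbb E[g_t^i\mid\mathcal F_t]$. For each $t$, at most $m$ of these numbers are non-zero. This is clear if there are $m$ instances. If the learner is deterministic, then $g_t^i$ is $\mathcal F_t$-measurable and vanishes unless instance $i$ is updated.

Suppose that round $t$ is loud for $\eta$. By Jensen's inequality, some instance has
$$
2\delta_\eta\bar g_t^i-(\bar g_t^i)^2/4>\frac{\eta^2}{16\rho_\eta}.
$$
This forces $\eta^2/(32\rho_\eta\delta_\eta)<\bar g_t^i<8\delta_\eta$. Substituting $\delta_\eta=5\eta/\beta$ shows that $\beta\bar g_t^i/40\in I_\eta$.

Now suppose that $n$ of the intervals $I_\eta$ were pairwise disjoint. Each round would then be loud for at most $m$ of the corresponding rates, and hence quiet for at least $n-m=\beta n$ of them. One of these rates would have at least $\beta T$ quiet rounds in expectation, contradicting Lemma 3. So at most $n-1$ of the intervals are pairwise disjoint.

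We build $\mathcal G$ greedily. Select the interval with the smallest right endpoint, add that endpoint to $\mathcal G$, discard all intervals that contain it, and repeat. The selected intervals are pairwise disjoint, so $|\mathcal G|\le n-1$. Every $I_\eta$ contains some $\eta'\in\mathcal G$, and for this point (12) shows that iProd satisfies
$$
R_T^k\le\eta'V_T^k+\frac{2\Lambda}{\eta'}\le\eta V_T^k+\frac{12800\,\rho_\eta\Lambda}{\beta^2\eta}.\qquad∎
$$

### A.4 Theorem 5

*Lower bound.* Take $n$ and $\beta$ as in Theorem 4, and put
$$
b=6400\rho/\beta^2,\qquad H=\{(\beta/20)\,b^{-j}:j=0,\dots,n-1\}.
$$
The learner attains the constant profile $\rho$ on $H$. The $n$ intervals $I_\eta=(\eta/b,\eta]$ are pairwise disjoint, so no $n-1$ points meet them all. By Theorem 4 the profile cannot fit the horizon. This means that
$$
\frac T\Lambda<\frac{1600\rho}{\beta^2}\,b^{2n-2}<b^{2n-1},
\qquad\text{and so}\qquad
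\rho>\frac{\beta^2}{6400}\Big(\frac T\Lambda\Big)^{1/(2n-1)}.
$$
The two claims follow by taking $n=m+1$ and $n=2m$.

*Upper bound.* Let $\sigma=\max\{2,(T/\Lambda)^{1/(2m+1)}\}$ and run iProd on $\mathcal G=\{\sigma^{-1},\dots,\sigma^{-m}\}$. Write $V=V_T^k$, and note that $V\le T\le\sigma^{2m+1}\Lambda$.

Let $j\in\{1,\dots,m\}$ be least with $V\le\sigma^{2j+1}\Lambda$, and take $\eta=\sigma^{-j}$. Then $\eta V\le\sqrt{\sigma\Lambda V}$. If $j=1$, we have $\Lambda/\eta=\sigma\Lambda$. If $j>1$, we have $V>\sigma^{2j-1}\Lambda$, and hence $\Lambda/\eta\le\sqrt{\sigma\Lambda V}$. In both cases (12) gives
$$
R_T^k\le3\sqrt{\sigma\Lambda V}+2\sigma\Lambda
$$
on every sequence. By Jensen's inequality, the price is at most $9\sigma\le18(T/\Lambda)^{1/(2m+1)}$. ∎

### A.5 Theorem 6

Apply Section 3 with $\beta=1/2$, so that $\delta_\eta=10\eta$. Let $\varphi(s)=\max\{0,2s-s^2/4\}$. Dividing (11) by $\delta_\eta^2$ shows that in a round that is loud for $\eta$,
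$$
\mathbb E\Big[\sum_i\varphi(g_t^i/\delta_\eta)\;\Big|\;\mathcal F_t\Big]>\frac1{1600\rho_\eta}.
$$
By Lemma 3, more than $T/2$ rounds are loud in expectation. Hence
$$
\mathbb E\sum_{t,i}\varphi(g_t^i/\delta_\eta)\ge\frac T{3200\rho_\eta}.\tag{17}
$$

We next bound the contribution of a single update to all rates together. Fix $g>0$. The numbers $g/\delta_\eta$ lie in a geometric progression with ratio $2$, and $\varphi$ vanishes on $[8,\infty)$. If $s$ is the largest term of the progression below $8$, then
$$
\sum_{\eta\in H}\varphi(g/\delta_\eta)\le\sum_{j\ge0}\Big(2s\,2^{-j}-\frac{s^2}4\,4^{-j}\Big)=4s-\frac{s^2}3\le12 .
$$
A pair $(t,i)$ that is not an update has stake $0$ and contributes nothing. Summing (17) over $\eta\in H$ therefore gives $\sum_\eta T/(3200\rho_\eta)\le12uT$, as claimed.

For the converse, apply (12) with $\mathcal G=H$ and $q_\eta=1/\rho_\eta$. This is allowed because (8) implies $|H|\le\log_2T$. ∎

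### A.6 Theorem 7

*Lower bound.* Let $H$ be the set of powers of two in $[2\sqrt{\rho\Lambda/T},\,1/40]$. Then
$$
|H|\ge\tfrac12\log_2(T/\Lambda)-\tfrac12\log_2\rho-8.
$$
If $H$ is non-empty, the constant profile $\rho$ on $H$ fits the horizon, and Theorem 6 gives $|H|\le38400\,u\rho$. The same inequality is trivial if $H$ is empty. Since $u,\rho\ge1$, we obtain
$$
\tfrac12\log_2(T/\Lambda)\le38400\,u\rho+\tfrac12\log_2\rho+8\le40000\,u\rho .
$$

*Upper bound.* Let $J=\max\{1,\lceil\frac12\log_2(T/\Lambda)\rceil\}$. Run Sampled iProd on $\mathcal G=\{2^{-1},\dots,2^{-J}\}$, with all probabilities equal to $q=\min\{1,u/J\}$. Put $B=2\Lambda/q$ and $V=\mathbb E V_T^k\le T$. By (12), $\mathbb E R_T^k\le\eta V+B/\eta$ for each $\eta\in\mathcal G$.

If $V\le4B$, then $\eta=1/2$ gives at most $\sqrt{BV}+2B$. Otherwise $\hat\eta=\sqrt{B/V}$ lies in $[2^{-J},1/2)$, and a grid point in $[\hat\eta,2\hat\eta]$ gives at most $\frac52\sqrt{BV}$. The price is therefore at most
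$$
\frac{13}q=13\max\{1,J/u\}\le13+\frac{7\log_2(T/\Lambda)}u.\qquad∎
$$
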